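# A √L Threshold for Layer Ablations in ResNet with Stochastic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Depth (SD) trains a residual network by dropping layers at random. Hayou and Ayed (2021) analyze it by expanding around the full network, and their algorithm SenseMode chooses survival probabilities from the sensitivity to each layer. We determine how much can be gained by also observing the joint effect of removing up to $K$ layers. For an infinitely wide ReLU Stable ResNet of depth $L$ at initialization, there is a threshold at $K=L^{1/2+o(1)}$. If $K=o(\sqrt{L/\log L})$, all these ablations together add asymptotically nothing to the first order sensitivities, and every subnetwork that drops a fixed fraction of the layers keeps a fixed fraction of its variance. If $K/\sqrt L\to\infty$, they predict every subnetwork with vanishing error. The same threshold governs the choice of survival probabilities. On one example and with a small budget, the best rule below the threshold obtains about 48.3% of the optimal margin, whereas sensitivities computed at the empty network obtain all of it.

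## 1 Introduction

Stochastic Depth (Huang et al., 2016) replaces a ResNet with $L$ blocks by a random one of its $2^L$ subnetworks at each training step. To understand the method, or to choose its survival probabilities, one needs a description of these subnetworks that does not require evaluating all of them.

Hayou and Ayed (2021) obtain such a description by perturbing the full network. Their central quantity is the *information discrepancy* of a layer, a linearization of the change in output caused by removing it. It determines their explicit regularizer, their Gaussian noise term, and the probabilities chosen by SenseMode. They leave open the role of higher order terms, and they suggest that more elaborate maps from sensitivities to probabilities could improve SenseMode.

The natural refinement is to remove pairs of layers, then triples, and so on. In a linear network this converges faster than exponentially. We show that with ReLU it makes no progress until the order is nearly $\sqrt L$. Our contributions are as follows.

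- We represent the joint law of all subnetworks exactly by a critical branching process. This gives the best first order predictor and a lower bound on its error (Section 3).
- We prove that ablations of order $o(\sqrt{L/\log L})$ do not reduce this error, however they are processed. A positive error remains even if the entire Taylor series at the full network is supplied (Section 4.1).
- We prove that ablations of order much larger than $\sqrt L$ remove the error, so the exponent $1/2$ is exact (Section 4.2).
- We deduce the limits of SenseMode and of all its ablation-based refinements, with a sharp constant in the small budget regime (Section 5).

## 2 Stochastic Depth networks and their ablations

We use the Vanilla Stable ResNet of Hayou and Ayed, with a scalar output and $\phi=\mathrm{ReLU}$:

$$
y_0=W_0x,\qquad y_l=y_{l-1}+\frac{\delta_l}{\sqrt L}W_l\phi(y_{l-1})\quad(1\le l\le L),\qquad y(x;\delta)=W_{out}\phi(y_L).
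$$

The width is $N$, and the weights are independent centered Gaussians of variance $2/\text{fan-in}$. Masks $\delta$ are binary unless we differentiate with respect to them. We write $|\delta|=\sum_l\delta_l$. For $S\subseteq[L]$, the mask $\mathbf 1_S$ drops exactly the layers in $S$. Throughout,

$$h=1/L,\qquad \rho=(1+h)^{-1/2},\qquad \eta=h/(1+h)=1-\rho^2 .$$

Fix linearly independent inputs $x_1,\dots,x_n\in\mathbb R^d$, not depending on $L$. By homogeneity we may assume that the matrix $\Sigma_{ii'}=2x_i\cdot x_{i'}/d$ has unit diagonal. Let $\mu>0$ be its least eigenvalue.

**Infinite width.** As $N\to\infty$, the output converges to a centered Gaussian process in $(x,\delta)$ (Yang, 2019; Hayou et al., 2021). All our results concern this limit. The variance of $y(x_i;\delta)$ is $\prod_l(1+h\delta_l^2)$, which lies in $[1,e]$ for binary masks. Let $\bar y$ be $y$ divided by its standard deviation. The usual kernel recursion gives

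$$
\mathbb E[\bar y(x_i;\delta)\bar y(x_{i'};\delta')]=f(c_L),\qquad c_0=\Sigma_{ii'},\qquad c_l=\frac{c_{l-1}+h\delta_l\delta_l'f(c_{l-1})}{\sqrt{(1+h\delta_l^2)(1+h\delta_l'^2)}},\tag{1}
$$

where

$$f(c)=\frac{\sqrt{1-c^2}+c\arcsin c}{\pi}+\frac c2=\sum_{k\ge0}a_kc^k .$$

We have $f(1)=f'(1)=1$, $f''(c)=1/(\pi\sqrt{1-c^2})$ and $f(c)\ge c$. Thus $(a_k)$ is a probability distribution with mean one. It has $a_1=1/2$, $a_2=1/(2\pi)$, $a_k=0$ for odd $k\ge3$, and $a_k\asymp k^{-5/2}$ for even $k\ge 2$.

**Ablations of order $K$.** Write $\partial_l$ for the mean square derivative in $\delta_l$, which exists by Lemma 1 below. Let $\mathcal A_K$ be the $\sigma$-field generated by

$$\partial_ly(x_i;\mathbf 1)\quad(i\le n,\ l\le L)\qquad\text{and}\qquad y(x_i;\mathbf 1_A)\quad(i\le n,\ |A|\le K).$$

So $\mathcal A_0$ holds the outputs and information discrepancies of the full network, which cost one forward and one backward pass per input. The field $\mathcal A_K$ adds the exact output of every subnetwork missing at most $K$ layers. We study

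$$v_K(x_i,\delta)=\operatorname{Var}\big(\bar y(x_i;\delta)\mid\mathcal A_K\big)\in[0,1].$$

By Gaussianity this number is deterministic. It is the least mean squared error of any predictor, linear or not, that uses these observations.

## 3 Subnetworks at initialization as a branching process

Consider a random tree that grows from the output towards the input. Its root has $Z_L\sim(a_k)$ children, which are the particles at layer $L$. Each particle at a layer $l\ge1$ is independently *active* with probability $\eta$. An active particle is replaced by an independent $(a_k)$-distributed number of particles at layer $l-1$. An inactive particle just moves to layer $l-1$.

Let $Z_l$ be the number of particles at layer $l$, and let $J_l$ be the number of active ones. We write $\mathbf E$ for expectation over the tree and use $0^0=1$. Define

$$\chi^\delta=\prod_{l=1}^L\delta_l^{J_l}\Big(\frac{1+h}{1+h\delta_l^2}\Big)^{Z_l/2}.$$

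**Lemma 1 (Tree representation).** *For real masks $\delta,\delta'$,*

$$\mathbb E[\bar y(x_i;\delta)\bar y(x_{i'};\delta')]=\mathbf E\big[\chi^\delta\chi^{\delta'}\Sigma_{ii'}^{Z_0}\big].$$

*The map $\delta\mapsto\chi^\delta$ has mean square partial derivatives, and*

$$\chi^{\mathbf 1_S}=\chi_S:=\prod_{l\in S}\chi_l,\qquad \chi_l:=\rho^{-Z_l}1_{\{J_l=0\}},\qquad \partial_l\chi^\delta\big|_{\delta=\mathbf 1}=\xi_l:=J_l-\eta Z_l .$$

Linear combinations of ablations of order $K$ therefore correspond to multilinear polynomials of degree at most $K$ in $\chi_1,\dots,\chi_L$. The first order problem can be solved explicitly.

**Proposition 1 (First order prediction).** *For every $i$ and $S\subseteq[L]$,*

$$v_0(x_i,\mathbf 1_S)\ge\frac{\mu}{720}\Big(\frac{|S|}{L}\Big)^{3/2}.$$

*If $n=1$, the variables $G_0=\bar y(\mathbf 1)$ and $G_l=\partial_l\bar y(\mathbf 1)/(\rho\sqrt\eta)$ are independent standard Gaussians, and*

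$$\mathbb E[\bar y(\delta)\mid\mathcal A_0]=f(c_L)G_0+\sqrt\eta\sum_{l=1}^L\rho^{\delta_l}\lambda_l\big(\delta_lf(c_{l-1})-c_{l-1}\big)G_l .\tag{2}$$

*Here $c_l$ is given by (1) with $\delta'=\mathbf 1$, and $\lambda_l=f'(c_L)\prod_{k>l}\rho^{1+\delta_k}(1+h\delta_kf'(c_{k-1}))$.*

For example, with one input, (2) gives

$$v_0(x_1,\mathbf 0)\longrightarrow1-f(e^{-1/2})^2-e^{-1}f'(e^{-1/2})^2\approx0.35 .$$

The next section determines how many layers must be removed together to do better.

## 4 The information carried by ablations

### 4.1 Below the threshold, ablations add nothing

**Theorem 1 (Lower bound).** *If $K=K(L)$ satisfies $K^2\log L/L\to0$, then*

$$\max_{i\le n}\ \max_{\delta\in\{0,1\}^L}\big(v_0(x_i,\delta)-v_K(x_i,\delta)\big)\longrightarrow0 .$$

For instance, $K=\lfloor L^{0.49}\rfloor$ supplies more than $\exp(L^{0.49})$ exact evaluations of the network for large $L$. They do not asymptotically improve the prediction of a single subnetwork.

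The cause is the infinite variance of $(a_k)$, which comes from the kink of ReLU. A predictor of bounded variance must be controlled on rare trees with very many particles. A polynomial of low degree cannot behave independently on those trees and on typical ones, and this forces its higher order coefficients to be negligible.

**Linear networks.** With the identity activation and weight variance $1/N$ in the blocks and output layer, one input gives $y(\delta)=\sum_Bh^{|B|/2}g_B\prod_{l\in B}\delta_l$, with independent standard Gaussians $g_B$. The finite difference expansion of order $K$ at $\mathbf 1$ is exact on monomials of degree at most $K$. On a monomial of degree $j$ its error is at most $2^j$. Its mean squared error is therefore at most $\sum_{j>K}4^j/j!$ at every depth, so no threshold occurs.

**Higher derivatives.** At finite width one can also compute derivatives of every order at $\mathbf 1$. They differ from finite differences because they keep the ReLU gates fixed. They do not remove the error either.

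**Proposition 2 (The full Taylor series is not enough).** *Let $n=1$ and $K^2\log L/L\to0$. Let $\mathcal A_K^+$ be generated by $\mathcal A_K$ and the joint infinite width limits of all Taylor coefficients of $\delta\mapsto y(\delta)$ at $\mathbf 1$. Then, uniformly in $S$,*

$$\operatorname{Var}\big(\bar y(\mathbf 1_S)\mid\mathcal A_K^+\big)\ge\frac1{510}\Big(\frac{|S|}L\Big)^2-o(1).$$

SD with a fixed survival probability below one typically drops a fixed fraction of the layers. Both lower bounds thus apply to the subnetworks that SD samples.

### 4.2 Above the threshold, ablations predict every subnetwork

**Theorem 2 (Upper bound).** *If $\sqrt L\le K\le L$ and $u=K^2/L$, then for every $i$ and every binary mask $\delta$,*

$$v_K(x_i,\delta)\le\frac{2+25\log u}{u}.$$

So subnetworks that keep all but a vanishing fraction of the layers suffice to predict even the empty network. The ranges of $K$ in Theorems 1 and 2 are separated by a factor $\sqrt{\log L}$.

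## 5 How far SenseMode can be improved

A *mode* is a vector $p\in[0,1]^L$ of survival probabilities. It has budget $b$ if $\sum_lp_l\le bL$. Write $\langle\cdot\rangle_p$ for the average over independent $\delta_l\sim\mathrm{Bernoulli}(p_l)$.

A *rule of order $K$* is an $\mathcal A_K$-measurable mode. SenseMode has order $0$, whatever differentiable loss and whatever map from sensitivities to probabilities it uses. It has order $1$ if the sensitivities are computed by actually removing each layer.

Given labels $t_i\in\{-1,1\}$, we compare rules by the average margin they produce at initialization:

$$m_K(b)=\frac1{\sqrt L}\sup_p\ \mathbb E\Big\langle\frac1n\sum_{i=1}^nt_i\,y(x_i;\delta)\Big\rangle_p ,$$

where the supremum is over rules of order $K$ with budget $b$. The value $m_L(b)$ is that of an oracle that has evaluated every subnetwork.

**Theorem 3 (Limits of mode selection).**

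1. *If $K^2\log L/L\to0$, then $m_K(b)-m_0(b)\to0$ uniformly in $b$.*
2. *If $K^2/L\to\infty$, then $m_L(b)-m_K(b)\to0$ uniformly in $b$.*
3. *Let $n=1$ and $\kappa=f(e^{-1/2})f'(e^{-1/2})\approx0.4826$. As $L\to\infty$ and then $b\to0$,*
$$m_0(b)=(\kappa+o(1))\,b\sqrt{2\log(1/b)},\qquad m_L(b)=(1+o(1))\,b\sqrt{2\log(1/b)} .$$
*The second value is attained, to leading order, by keeping the $\lfloor bL\rfloor$ layers with the largest $t_1\partial_ly(x_1;\mathbf 0)$.*

SenseMode was designed for small budgets. In that regime, on one example, every rule below the threshold loses more than half of the available margin. Moving the backward pass from the full network to the empty one recovers it.

## 6 Related work

The closest work is Hayou and Ayed (2021), from which we take the model, the information discrepancy and SenseMode. Veit et al. (2016) measured the effect of deleting residual blocks, and Jordao et al. (2023) studied layer pruning at initialization experimentally. Dherin and Munn (2025) expand a residual network into a hierarchy of ensembles. Maass and Chizat (2026) derive limits of training with dropout masks, including SD, for blocks scaled by $1/L$. We know of no earlier lower bound on what layer ablations reveal about other subnetworks.

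Several ingredients of our proofs have precedents. The ReLU kernel is due to Cho and Saul (2009), and its Hermite expansion appears in Daniely et al. (2016). Liang and Tran-Bach (2022) connected compositional kernels with branching processes, and Lemma 1 adapts their idea to varying masks. A square root threshold also occurs in approximate inclusion–exclusion (Linial and Nisan, 1990). There the hard instance is constructed, whereas here it is the network under its standard initialization. The complex analytic step in Theorem 2 follows the methods of Borwein and Erdélyi (1997) and Borwein, Erdélyi and Kós (1999). The sampling step in Lemma A3 is the classical Marcinkiewicz–Zygmund argument.

## 7 Limitations and extensions

The width is sent to infinity before the depth, and we give no rate in $N$. Theorem 2 uses exact values of a superpolynomial number of ablations, so it is not a practical algorithm. We have not closed the factor $\sqrt{\log L}$ between the two bounds.

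The lower bounds concern rules that observe outputs and their derivatives near the full network. They do not cover rules that inspect hidden activations or move the expansion point adaptively. Finally, Theorem 3 measures the margin at initialization. It does not settle the Budget hypothesis of Hayou and Ayed, which concerns test error after training.

# Appendix

## A0 Estimates for the branching process

The letters $c,C$ denote positive absolute constants, and subscripts indicate any other dependence.

### A0.1 Martingales and tails

We explore the tree in decreasing order of $l$. Let $\mathcal F_l$ be the history above layer $l$, which determines $Z_l$. Set $Z_{L+1}=1$, $\Delta_l=Z_{l-1}-Z_l$ and $Z^*=\max_{0\le l\le L}Z_l$. Given $\mathcal F_l$, the variable $J_l$ is $\mathrm{Binomial}(Z_l,\eta)$. Hence

$$
\begin{gathered}
\mathbf E[\chi_l^2\mid\mathcal F_l]=1,\qquad \mathbf E[\Delta_l\mid\mathcal F_l,J_l]=0,\\
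\mathbf E[\xi_l\mid\mathcal F_l]=0,\qquad \mathbf E[\xi_l^2\mid\mathcal F_l]=\eta\rho^2Z_l .
\end{gathered}\tag{A1}
$$

So $Z$ is a martingale of mean one, and $1,\xi_1,\dots,\xi_L$ are orthogonal with $\mathbf E\xi_l^2=\eta\rho^2$. Comparing probabilities particle by particle shows that $(\chi^\delta)^2$ is the likelihood ratio of the process with activation probabilities $\eta_l^\delta=h\delta_l^2/(1+h\delta_l^2)$. Under that law, $Z$ is still a martingale of mean one.

The von Bahr–Esseen inequality states that $\mathbf E|\sum d_i|^{4/3}\le2\sum\mathbf E|d_i|^{4/3}$ for martingale differences $d_i$. Apply it across layers, and then across the particles of each layer. Since $\sum_ka_kk^{4/3}<\infty$, a process started with $k$ particles at layer $l$ satisfies, for deterministic $\beta_i,\theta_i$,

$$\mathbf E\Big|\sum_{i\le l}(\beta_i\xi_i+\theta_i\Delta_i)\Big|^{4/3}\le Ckh\sum_{i\le l}\big(|\beta_i|^{4/3}+|\theta_i|^{4/3}\big).\tag{A2}$$

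With Doob's inequality, this gives $\mathbf E(Z^*)^{4/3}\le C$.

Let $\mathcal V_K=\operatorname{span}\{\xi_l,\chi_A: l\le L,\ |A|\le K\}$. For a function $q$ of the tree, put

$$\|q\|^2=\mathbf Eq^2,\qquad\|q\|_+^2=\mathbf E[q^2;Z_0\ge1],\qquad\|q\|_M^2=\mathbf E[q^2;Z^*\le M].$$

**Lemma A1.** *For $M\ge1$, $S\subseteq[L]$ and $g\in\mathcal V_0$,*

$$\mathbf E[\chi_S^2;Z^*>M]\le M^{-1},\qquad\|g\|\le C\|g\|_+,\qquad\mathbf E[g^2;Z^*>M]\le CM^{-1/6}\|g\|^2 .$$

*Proof.* The first bound is the maximal inequality under the law with density $\chi_S^2$.

Write $g=\alpha+\sum\beta_l\xi_l$. On the tree with $Z_L=1$ and no active particle, $g$ equals $\alpha-\eta\sum\beta_l$. This tree has probability at least $c$. Making the particle at layer $l$ active, with one child, adds $\beta_l$ and gives a tree of probability at least $ch$. Thus $h\sum\beta_l^2\le C\|g\|_+^2$, and then $|\alpha|\le C\|g\|_+$. This proves the second bound.

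For the third, constants are covered by the first bound with $S=\emptyset$, so assume $\alpha=0$. Let $I_l$ indicate that $\max_{i\ge l}Z_i\le\sqrt M$, and let $g_1=\sum\beta_lI_l\xi_l$. By (A1),

$$\|g-g_1\|^2\le\|g\|^2\,\mathbf E[Z^*;Z^*>\sqrt M]\le CM^{-1/6}\|g\|^2.$$

Let $\tilde Z$ be the final value of $Z$ stopped on first exceeding $M$. At each layer, condition first on $(\mathcal F_l,J_l)$ and then on $\mathcal F_l$. By (A1),

$$\mathbf E[g_1^2\tilde Z]=\eta\rho^2\sum_l\beta_l^2\,\mathbf E[I_lZ_l^2]\le\sqrt M\,\|g\|^2 .$$

Hence $\mathbf E[g_1^2;Z^*>M]\le M^{-1/2}\|g\|^2$. ∎

### A0.2 Higher order coefficients

Write $\mathbf E_k$ for expectation given $Z_L=k$, and let $r(A)=\mathbf E_1\chi_A$. By the proof of Lemma 1, $r(A)$ is the value $c_L$ in (1) for the masks $\mathbf 1_A,\mathbf 1$ and $c_0=1$. Since $f(c)\ge c$, we have $\rho^{|A|}\le r(A)\le1$.

Given real coefficients $(w_A)_{A\subseteq[L]}$ and a tuple $\boldsymbol l=(l_1,\dots,l_j)\in[L]^j$, define

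$$F_{\boldsymbol l}(m)=\sum_{A\supseteq\{l_1,\dots,l_j\}}w_A\,r(A)^m,\qquad \hat w(B)=\sum_{A\supseteq B}w_A .$$

Thus $F_{\boldsymbol l}(0)=\hat w(\{l_1,\dots,l_j\})$.

**Lemma A2.** *If $q=\sum_Aw_A\chi_A+g$ with $g\in\mathcal V_0$, then for every $j\ge2$,*

$$\sum_{k\ge j}a_k\binom kj\,h^j\sum_{\boldsymbol l\in[L]^j}F_{\boldsymbol l}(k-j)^2\le9^j\|q\|_+^2 .\tag{A3}$$

*Proof.* We first construct functions $u_1,\dots,u_L$ on trees with $Z_L=1$, vanishing when $Z_0=0$, such that

$$\mathbf E_1[u_l\chi_A]=\sqrt h\,1_{\{l\in A\}},\qquad\big(\mathbf E_1[u_lu_{l'}]\big)_{l,l'}\preceq9I.\tag{A4}$$

For $B\subseteq[L]$, let $T_B$ be the path whose particle is active exactly at the layers of $B$, always with one child. Given $Z_L=1$, its probability is $\rho^{2L}(h/2)^{|B|}$. Also $\chi_A(T_B)=\rho^{-|A|}1_{\{A\cap B=\emptyset\}}$.

Consider the signed measures $\nu=(\rho,1-\rho)$ and $\nu'=(\rho,-\rho)$ on $\{0,1\}$. Let $\nu_l$ be $\sqrt h$ times the product measure on subsets of $[L]$ with factor $\nu'$ at $l$ and $\nu$ elsewhere. Define

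$$u_l(T_B)=\nu_l(B)\,\rho^{-2L}(2/h)^{|B|},$$

and let $u_l=0$ on all other trees. The first identity in (A4) follows coordinate by coordinate. In particular $\mathbf E_1u_l=0$.

Next, $\mathbf E_1[u_lu_{l'}]$ is $h\rho^{-2L}$ times the product, over coordinates, of the pairings $[s,t]=s_0t_0+2s_1t_1/h$ of the corresponding factors. Since $1-\rho\le h/2$, we have $[\nu,\nu]\le1$, $|[\nu,\nu']|\le1$ and $[\nu',\nu']\le2/h$. So the Gram matrix has diagonal entries at most $2e$, and its other entries are at most $eh$ in absolute value. Its norm is at most $3e<9$, which proves (A4).

Given $Z_L=k$, the tree consists of independent subtrees $T_1,\dots,T_k$. Each $\chi_A$ is multiplicative over them, and each $\xi_l$ is additive. For a unit vector $s\in\mathbb R^{[L]^j}$, set

$$V=\sum_{i_1<\dots<i_j}\ \sum_{\boldsymbol l}s_{\boldsymbol l}\,u_{l_1}(T_{i_1})\cdots u_{l_j}(T_{i_j}).$$

Terms with different index sets are orthogonal, so $\mathbf E_kV^2\le\binom kj9^j$. Since $j\ge2$, we have $\mathbf E_k[Vg]=0$. Hence

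$$\mathbf E_k[Vq]=\binom kjh^{j/2}\sum_{\boldsymbol l}s_{\boldsymbol l}F_{\boldsymbol l}(k-j).$$

The function $V$ vanishes when $Z_0=0$. Apply Cauchy–Schwarz, maximize over $s$, and sum over $k$ with weights $a_k$. ∎

The next lemma is the only place where the size of $K$ matters.

**Lemma A3.** *Let $K\ge1$ and $\varepsilon=K\sqrt{\log L/L}$. Suppose that $w_A=0$ for $|A|>K$, and that the left side of (A3) is at most $9^j$ for every $j\ge2$. If $L\ge C$ and $\varepsilon\le c$, then for every $j\ge2$,*

$$h^j\sum_{\boldsymbol l\in[L]^j}F_{\boldsymbol l}(0)^2\le C\varepsilon\,10^j .\tag{A5}$$

*Proof.* **A crude bound.** Every nonempty $B$ with $|B|\le K$ is the set of entries of a tuple of length $2K$. The term $k=j=2K$ of (A3) gives $|\hat w(B)|\le(9L)^Ka_{2K}^{-1/2}$. Since $w_A=\sum_{B\supseteq A}(-1)^{|B\setminus A|}\hat w(B)$,

$$\sum_{A\ne\emptyset}|w_A|\le2^K(L+1)^K(9L)^Ka_{2K}^{-1/2}\le L^{3K}.$$

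**Polynomial approximation.** Fix $\boldsymbol l\in[L]^j$ and write $F=F_{\boldsymbol l}$. Choose an integer $T\in[L\log L,2L\log L]$ with the parity of $j$, and let $D=\lceil10K\log L\rceil$. For $0\le m\le T$ and $|A|\le K$, we have $0\le-m\log r(A)\le K\log L$. The Taylor polynomial $P$ of $F$ at zero, of degree $D-1$, therefore satisfies

$$\sup_{[0,T]}|F-P|\le L^{3K}\Big(\frac{eK\log L}{D}\Big)^D\le L^{-7}.$$

**Sampling.** Let $R(t)=\cos^2t\;P(T\sin^2t)$. This is an even, $\pi$-periodic trigonometric polynomial of degree at most $2D$. With integrals over $[0,\pi/2]$, Parseval's identity and Cauchy–Schwarz give

$$R(0)^2\le CD\int R^2,\qquad\int R'^2\le4D^2\int R^2 .$$

Let $\mathcal I=\{m:2\le m\le T,\ m\equiv j \bmod 2\}$. The points $t_m=\arcsin\sqrt{m/T}$, for $m\in\mathcal I$, divide $[0,\pi/2]$ into intervals $I_m$ with right endpoints $t_m$. These satisfy

$$|I_m|\le\frac C{\sqrt T},\qquad|I_m|\cos t_m\le\int_{I_m}\cos t\,dt\le\frac3{\sqrt{Tm}} .$$

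On each interval, $\int_{I_m}R^2\le2|I_m|R(t_m)^2+2|I_m|^2\int_{I_m}R'^2$. Sum over $m$. Since $D^2/T\le C\varepsilon^2$ is small, the derivative terms can be absorbed on the left. Hence

$$P(0)^2\le\frac{CD}{\sqrt T}\sum_{m\in\mathcal I}\frac{P(m)^2}{\sqrt m},\qquad\text{and so}\qquad F(0)^2\le C\varepsilon\sum_{m\in\mathcal I}\frac{F(m)^2}{\sqrt m}+\frac1L .$$

**Summation.** For $m\in\mathcal I$, the integer $k=j+m$ is even and $2\le j\le k-2$. Thus $a_k\binom kj\ge a_k\binom k2\ge c(jm)^{-1/2}$. Multiply the bound on $F(0)^2$ by $h^j$, sum over the $L^j$ tuples, and use the hypothesis. The result is at most $C\varepsilon\sqrt j\,9^j+1/L\le C\varepsilon10^j$. ∎

## A1 Proofs

### A1.1 Proof of Lemma 1

Start one particle at layer $l$. Let $c_l$ be the expectation of $\chi^\delta\chi^{\delta'}\Sigma_{ii'}^{Z_0}$, with the products restricted to layers at most $l$. This quantity is multiplicative over subtrees. Conditioning on the first step gives

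$$c_l=\frac{1+h}{\sqrt{(1+h\delta_l^2)(1+h\delta_l'^2)}}\big((1-\eta)c_{l-1}+\eta\,\delta_l\delta_l'f(c_{l-1})\big).$$

This is the recursion in (1), with the same $c_0$. Averaging over the children of the root gives $f(c_L)$.

The formulas for $\chi^{\mathbf 1_S}$ and for the pointwise derivative at $\mathbf 1$ are immediate. For $\delta_l\ne0$, the pointwise derivative is $\chi^\delta(J_l-\eta_l^\delta Z_l)/\delta_l$. Changing measure by $(\chi^\delta)^2$ shows that its squared norm is $h/(1+h\delta_l^2)^2$. At $\delta_l=0$, only trees with $J_l=1$ contribute, and the squared norm is $h$. So the norm of the derivative is continuous in $\delta_l$.

By Minkowski's inequality, the upper limit of the norms of the difference quotients is at most the norm of their pointwise limit. They therefore converge in $L^2$. ∎

**Projections.** For $\boldsymbol q=(q_1,\dots,q_n)$, let $\|\boldsymbol q\|_*^2=\mathbf E\sum_{i,i'}q_iq_{i'}\Sigma_{ii'}^{Z_0}$. By Lemma 1 and Gaussianity,

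$$v_K(x_i,\mathbf 1_S)=\min_{\boldsymbol q\in\mathcal V_K^n}\|\chi_Se_i-\boldsymbol q\|_*^2 .\tag{A6}$$

By the Schur product theorem, every positive integer entrywise power of $\Sigma$ dominates $\mu I$. Consequently,

$$\mu\sum_i\|q_i\|_+^2\le\|\boldsymbol q\|_*^2\le n\sum_i\|q_i\|^2.\tag{A7}$$

### A1.2 Proof of Proposition 1

Assume $S\neq\emptyset$. Apply (A3) with $j=2$ to $\chi_S-g$, where $g\in\mathcal V_0$. This gives

$$81\,\|\chi_S-g\|_+^2\ge\tfrac12(h|S|)^2f''(r(S)^2)\ge\frac{(h|S|)^{3/2}}{2\sqrt2\,\pi},$$

because $1-r(S)^4\le1-\rho^{4|S|}\le2h|S|$. The lower bound follows from (A6), (A7) and $162\sqrt2\,\pi<720$.

For $n=1$, (A1) shows that $G_0,\dots,G_L$ are independent standard Gaussians. They generate $\mathcal A_0$. Differentiating (1) in $\delta'_l$ at $\delta'=\mathbf 1$ gives

$$\mathbb E[\bar y(\delta)\,\partial_l\bar y(\mathbf 1)]=\lambda_l\,\eta\rho^{1+\delta_l}\big(\delta_lf(c_{l-1})-c_{l-1}\big).$$

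Together with $\mathbb E[\bar y(\delta)G_0]=f(c_L)$, this proves (2). ∎

### A1.3 Proof of Theorem 1

We show that a predictor of bounded norm agrees, on typical trees, with a first order predictor.

**Lemma A4.** *Suppose $K^2\log L/L\to0$. For each $L$, let $q\in\mathcal V_K$ satisfy $\|q\|_+\le1$. Then there are $g\in\mathcal V_0$, with $\|g\|\le C$ for large $L$, such that $\|q-g\|_M\to0$ for every fixed $M$.*

*Proof.* We may assume $K\ge1$. Write $q=\sum_{|A|\le K}w_A\chi_A+g_0$ with $g_0\in\mathcal V_0$, and expand around $\chi_l=1$:

$$q=g_0+\sum_B\hat w(B)\prod_{l\in B}(\chi_l-1).$$

Lemmas A2 and A3 apply. In (A5), keep first the tuples with distinct entries, and then the tuples $(l,l)$. With $\varepsilon\to0$, we obtain

$$h^j\sum_{|B|=j}\hat w(B)^2\le\frac{C\varepsilon10^j}{j!}\quad(j\ge2),\qquad h^2\sum_l\hat w(\{l\})^2\le C\varepsilon.\tag{A8}$$

**Step 1: terms of degree at least two vanish.** Let $L\ge M$, $\lambda=2Mh$ and $H_l=|\chi_l-1|1_{\{Z_l\le M\}}$. If $J_l=0$, then $H_l\le Mh$. Otherwise $H_l\le1$, and on $\{Z_l\le M\}$ this case has conditional probability at most $Mh$. So $H_l\le1$ and $\mathbf E[H_l\mid\mathcal F_l]\le\lambda$. Successive conditioning gives

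$$\mathbf E\Big[\prod_{l\in B}H_l\prod_{l\in B'}H_l\Big]\le\lambda^{|B\cup B'|}.$$

Moreover, $\sum_{B'}\lambda^{|B\cup B'|}\le(2\lambda)^{|B|}e^{2M}$. Using $2|\hat w(B)\hat w(B')|\le\hat w(B)^2+\hat w(B')^2$ and (A8),

$$\Big\|\sum_{|B|\ge2}\hat w(B)\prod_{l\in B}(\chi_l-1)\Big\|_M^2\le e^{2M}\sum_{|B|\ge2}(4Mh)^{|B|}\hat w(B)^2\le C\varepsilon e^{42M}\to0 .$$

**Step 2: the remaining terms are additive.** Write $\chi_l-1=-J_l+hZ_l/2+d_l$. On $\{Z_l\le M\}$, the error $d_l$ is $O_M(h^2)$ if $J_l=0$, $O_M(h)$ if $J_l=1$, and $O_M(1)$ if $J_l\ge2$. The last two cases have conditional probabilities $O_M(h)$ and $O_M(h^2)$. So both $|d_l|$ and $d_l^2$ have conditional expectation $O_M(h^2)$ there. By (A8) and Cauchy–Schwarz,

$$\Big\|\sum_l\hat w(\{l\})d_l\Big\|_M^2\le C_M\Big(h^2\sum_l\hat w(\{l\})^2+h^4\Big(\sum_l|\hat w(\{l\})|\Big)^2\Big)\to0.$$

Thus $\|q-X\|_M\to0$ for every $M$, where $X$ is a linear combination of $1$, the $J_l$ and the $Z_l$ that does not depend on $M$. In particular, for fixed $M$ and large $L$,

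$$\mathbf E[X^2;\,Z^*\le M,\ Z_0\ge1]\le2.\tag{A9}$$

Since $Z_l=1+\sum_{i>l}\Delta_i$, we can write

$$X=\alpha+\sum_{l=1}^L\beta_lJ_l+\sum_{l=1}^{L+1}\theta_l'\Delta_l.$$

Consider the trees with no active particle and $Z_L\in\{1,2\}$. They have probability at least $c$, and on them $X$ equals $\alpha$ and $\alpha+\theta_{L+1}'$. Next consider the trees with $Z_L=1$ and a single active particle, at layer $l$, with one or two children. They have probability at least $ch$, and on them $X$ equals $\alpha+\beta_l$ and $\alpha+\beta_l+\theta_l'$. So (A9) with $M=2$ gives

$$\alpha^2+(\theta'_{L+1})^2+h\sum_{l\le L}\big(\beta_l^2+(\theta_l')^2\big)\le C .$$

Substituting $J_l=\xi_l+\eta Z_l$, we get $X=g+\sum_l\theta_l\Delta_l$, where

$$g=\alpha+\eta\sum_l\beta_l+\sum_l\beta_l\xi_l\in\mathcal V_0,\qquad\theta_l=\theta_l'+\eta\sum_{i<l}\beta_i .$$

Since $\eta\sum|\beta_l|\le C$, we have $\|g\|\le C$ and $\Theta^2:=\theta_{L+1}^2+h\sum_{l\le L}\theta_l^2\le C$.

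**Step 3: the heavy tail forces $\Theta\to0$.** Fix an integer $m\ge4$, and let $k\in[m,2m]$ be even. For $l\le L$, let $E_{l,k}$ be the event that $Z_L=1$ and that the first active particle is at layer $l$ and has $k$ children. Let $E_{L+1,k}=\{Z_L=k\}$ and $\beta_{L+1}=0$. These events are disjoint. Their probabilities are of order $ha_k$ for $l\le L$, and equal to $a_k$ for $l=L+1$.

On $E_{l,k}$,

$$X=(k-1)\theta_l+O(1+|\beta_l|)+Y,\qquad Y=\sum_{i<l}(\beta_i\xi_i+\theta_i\Delta_i).$$

Conditionally on $E_{l,k}$, we have three bounds.

- By (A2), $\mathbf E|Y|^{4/3}\le Cm$. So $|Y|\le Cm^{3/4}$ with probability at least $7/8$.
- By the maximal inequality, $Z^*\le16m$ with probability at least $7/8$.
- Each of the $k$ children stays inactive with probability at least $1/e$. So $Z_0\ge1$ with probability at least $3/4$.

All three hold with conditional probability at least $1/2$, and then

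$$m^2\theta_l^2\le C\big(X^2+\beta_l^2+m^{3/2}\big).$$

Integrate over these parts of the events $E_{l,k}$, and sum over $l$ and $k$. We have $\sum_{k=m}^{2m}a_k\asymp m^{-3/2}$, so (A9) with $M=16m$ yields $m^{1/2}\Theta^2\le C$ for large $L$. The constant does not depend on $m$. Hence $\Theta\to0$.

Finally, on $\{Z^*\le M\}$ we have $|\Delta_{L+1}|\le M$, and $|\Delta_l|\le M1_{\{J_l\ge1,\,Z_l\le M\}}$ for $l\le L$. Each of these indicators has conditional expectation at most $Mh$. Expanding the square gives $\|X-g\|_M^2\le C_M\Theta^2\to0$. ∎

*Proof of Theorem 1.* For each $L$, choose $i$ and $S$ attaining the maximum. Let $\boldsymbol g^0$ be a minimizer in (A6) for order $0$, and put $\boldsymbol R=\chi_Se_i-\boldsymbol g^0$. Then $\|\boldsymbol R\|_*\le1$, $\|\boldsymbol g^0\|_*\le1$, and $\boldsymbol R$ is orthogonal to $\mathcal V_0^n$. By (A7) and Lemma A1,

$$\|\boldsymbol R\,1_{\{Z^*>M\}}\|_*\le C_{n,\mu}M^{-1/12}.$$

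The number $(v_0-v_K)^{1/2}$ is the norm of the projection of $\boldsymbol R$ onto $\mathcal V_K^n$. So it equals $\langle\boldsymbol q,\boldsymbol R\rangle_*$ for some $\boldsymbol q\in\mathcal V_K^n$ with $\|\boldsymbol q\|_*\le1$.

By (A7), Lemma A4 applies to each $\sqrt\mu\,q_{i'}$. It gives $\boldsymbol g\in\mathcal V_0^n$ with $\|\boldsymbol g\|_*\le C_{n,\mu}$ and $\|(\boldsymbol q-\boldsymbol g)1_{\{Z^*\le M\}}\|_*\to0$. Splitting according to whether $Z^*\le M$,

$$\langle\boldsymbol q,\boldsymbol R\rangle_*=\langle\boldsymbol q-\boldsymbol g,\boldsymbol R\rangle_*\le o(1)+C_{n,\mu}M^{-1/12}.$$

Let $L\to\infty$, and then $M\to\infty$. ∎

### A1.4 Proof of Proposition 2

At finite width, almost surely no pre-activation of the full network is zero. Near $\mathbf 1$ the output is therefore multilinear in $\delta$, with Taylor coefficients $W_{out}(\phi'(y_L)\odot\partial_By_L)$, where $\partial_B=\prod_{l\in B}\partial_l$. The vectors $\partial_By_l$ obey a forward recursion through the same matrices. So the layer by layer law of large numbers that gives (1) applies to them jointly.

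A neuron of the last hidden layer thus converges to a centered Gaussian family $(U_A,\dot U_B)$. Here $U_A$ is its normalized value under the mask $\mathbf 1_A$, $\dot U_B$ is its derivative, and $\mathbb E[U_AU_{A'}]=\mathbf E_1[\chi_A\chi_{A'}]$. The limiting normalized outputs and Taylor coefficients are jointly Gaussian. Their covariances are the $L^2$ inner products of the variables $\sqrt2\phi(U_A)$ and $\sqrt2\phi'(U_\emptyset)\dot U_B$.

We claim that (A3) holds, with $\mathbb Eq^2$ in place of $\|q\|_+^2$, for every

$$q=\sum_Aw_A\sqrt2\,\phi(U_A)+\phi'(U_\emptyset)\dot U,\qquad \dot U\in\operatorname{span}(\dot U_B).$$

Project the functions in (A4) onto the span of the $\chi_A$, and apply the isometry $\chi_A\mapsto U_A$. This gives Gaussians $\tilde u_l$ with covariance at most $9I$ and $\mathbb E[\tilde u_lU_A]=\sqrt h\,1_{\{l\in A\}}$. In particular they are independent of $U_\emptyset$. For a unit vector $s$, use Hermite polynomials and Wick products to define

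$$V=\mathrm{He}_{k-j}(U_\emptyset)\sum_{\boldsymbol l}s_{\boldsymbol l}:\!\tilde u_{l_1}\cdots\tilde u_{l_j}\!: .$$

Then $V$ lies in the $k$th Wiener chaos, and $\mathbb EV^2\le(k-j)!\,j!\,9^j$. Since $j\ge2$, conditioning on $U_\emptyset$ shows that $V$ is orthogonal to $\phi'(U_\emptyset)\dot U$. The expansion $\sqrt2\phi=\sum_k\pm\sqrt{a_k/k!}\,\mathrm{He}_k$ gives

$$\mathbb E[Vq]=\pm\sqrt{a_kk!}\;h^{j/2}\sum_{\boldsymbol l}s_{\boldsymbol l}F_{\boldsymbol l}(k-j).$$

Maximizing over $s$ for each $k$ and applying Bessel's inequality proves the claim.

Now let $q$ represent the best predictor of $\bar y(\mathbf 1_S)$ given $\mathcal A_K^+$. Since $\mathbb Eq^2\le1$, Lemma A3 gives $h^2\sum_{\boldsymbol l\in[L]^2}F_{\boldsymbol l}(0)^2=o(1)$, uniformly in $S$. Apply the claim to $\sqrt2\phi(U_S)-q$ and keep the term $k=j=2$:

$$81\operatorname{Var}(\bar y(\mathbf 1_S)\mid\mathcal A_K^+)\ge a_2h^2\sum_{\boldsymbol l\in[L]^2}\big(1_{\{\boldsymbol l\in S^2\}}-F_{\boldsymbol l}(0)\big)^2\ge\frac{(h|S|)^2}{2\pi}-o(1).$$

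The result follows because $162\pi<510$. ∎

### A1.5 Proof of Theorem 2

Observing further inputs can only reduce the variance, so take $n=1$. Let $\delta=\mathbf 1_S$. By (A6), it suffices to bound $(\mathbf E[\chi_SV])^2$ for every real unit vector $V$ orthogonal to $\mathcal V_K$. For complex $z$, define

$$\Psi(z)=\prod_{l\in S}\Big(1+\frac{1+z}2(\chi_l-1)\Big),\qquad R(z)=\mathbf E[\Psi(z)V].$$

The polynomial $R$ has degree at most $L$, and $R(1)=\mathbf E[\chi_SV]$. The coefficient of $(1+z)^j$ in $\Psi$ belongs to $\mathcal V_j$. So $R$ vanishes to order at least $K+1$ at $-1$.

For $z=e^{it}$, the $l$th factor of $\Psi$ has squared modulus $\sin^2(t/2)+\cos^2(t/2)\chi_l^2$. By (A1), its conditional expectation is one. Hence $\|\Psi(z)\|=1$ on the unit circle, and $|R|\le1$ on the closed unit disc.

Bernstein's inequality gives $|R^{(K)}|\le L^K$ on that disc. Taylor's formula at $-1$ then gives $|R(z)|\le(eL|z+1|/K)^K$. This is at most $e^{-K}$ on the arc $|t-\pi|\le K/(e^2L)$.

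For $\tau\in(0,1]$, the Poisson kernel at $1-\tau$ is at least $\tau/2$. Subharmonicity of $\log|R|$ therefore gives

$$|R(1-\tau)|\le\exp\Big(-\frac{\tau K^2}{2\pi e^2L}\Big)\le e^{-\tau u/50}.$$

It remains to compare $R(1-\tau)$ with $R(1)$. The function $\Psi(1-\tau)$ is the average of $\chi_A$, where $A$ omits each element of $S$ independently with probability $\tau/2$. By (1) and $f(c)\ge c$,

$$\|\chi_S-\chi_A\|^2\le2\big(1-\rho^{|S\setminus A|}\big)\le h|S\setminus A|.$$

Jensen's inequality gives $\|\Psi(1)-\Psi(1-\tau)\|^2\le\tau/2$. Consequently,

$$R(1)^2\le\tau+2e^{-\tau u/25}.$$

Take $\tau=25(\log u)/u$. If this number is not in $(0,1]$, the claimed bound exceeds one and there is nothing to prove. ∎

### A1.6 Proof of Theorem 3

We use the standard bound $\mathbb E\max_{j\le m}X_j\le\sqrt{2v\log m}$ for centered Gaussians of variance at most $v$.

**Parts 1 and 2.** Let $Y_K(\delta)$ be the conditional expectation of the average margin given $\mathcal A_K$. Then

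$$m_K(b)=L^{-1/2}\,\mathbb E\max_p\langle Y_K\rangle_p,$$

where the maximum is over all modes with budget $b$. For $K\le K'$, the centered Gaussian $Y_{K'}(\delta)-Y_K(\delta)$ has variance at most $e\max_{i,\delta}(v_K-v_{K'})$. There are $2^L$ masks, and $2e\log2<4$. Hence

$$0\le m_{K'}(b)-m_K(b)\le2\max_{i,\delta}(v_K-v_{K'})^{1/2}.$$

Now apply Theorems 1 and 2.

**Part 3.** By symmetry, take $t_1=1$. Since $\mathbb Ey(\mathbf 0)=0$, we may subtract $y(\mathbf 0)$ from every output. Put $s(b)=b\sqrt{2\log(1/b)}$ and assume $h\le b$.

Call a mask *light* if $|\delta|\le(b+b^2)L$. There are at most $\exp((1+o(1))Lb\log(1/b))$ light masks. By Hoeffding's inequality, every mode with budget $b$ gives the other masks total probability at most $e^{-2b^4L}$. So if a centered Gaussian process $X$ has uniformly bounded variance, and variance at most $\sigma^2b$ on light masks, then

$$L^{-1/2}\,\mathbb E\max_p|\langle X\rangle_p|\le(\sigma+o(1))\,s(b).\tag{A10}$$

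*Sensitivities at the full network.* In (1) with $\delta'=\mathbf 1$, a dropped layer multiplies $c$ by $\rho$, and a kept layer does so up to an error $O(h)$. Each factor of the product in $\lambda_l$ is likewise $\rho+O(h\delta_k)$. Thus light masks have

$$c_l=\rho^l+O(b),\qquad\lambda_l=f'(\rho^L)\rho^{L-l}+O(b).$$

Since $y(\delta)=\rho^{-|\delta|}\bar y(\delta)$, formula (2) yields

$$\mathbb E[y(\delta)-y(\mathbf 0)\mid\mathcal A_0]=\sqrt h\sum_l\delta_l\kappa_lG_l+X_1(\delta),\qquad\kappa_l=f'(\rho^L)\rho^{L-l}f(\rho^{l-1}),$$

with $\operatorname{Var}X_1=O(b^2)$ on light masks. By (A10), $X_1$ contributes $o(s(b))$.

We have $f(c)-cf'(c)=\sqrt{1-c^2}/\pi\ge0$, so $f(c)/c$ is decreasing on $(0,1]$. Hence $\kappa_l$ increases with $l$, and $\kappa_L\to\kappa$. Applying (A10) to the main term gives $m_0(b)\le(\kappa+o(1))s(b)$.

For the reverse inequality, fix $\gamma\in(0,1)$. Among the last $\lfloor\gamma L\rfloor$ layers, keep the $\lfloor bL\rfloor$ with the largest $G_l$. By the law of large numbers and the Gaussian tail asymptotics, the sum of these $G_l$ has expectation $(1+o(1))Ls(b)$. On these layers $\kappa_l=\kappa+O(\gamma)$, and by (A10) this error contributes $O(\gamma)s(b)$. Letting $\gamma\to0$ proves the formula for $m_0$.

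*Sensitivities at the empty network.* Let $G_l'=\sqrt L\,\partial_ly(\mathbf 0)$. The function $\partial_l\chi^{\mathbf 0}$ has squared norm $h$. It is supported on trees whose only active particle is at layer $l$. So the $G_l'$ are independent standard Gaussians.

In (1) with $\delta'=\mathbf 0$, we have $c_l=\rho^{\delta_1+\dots+\delta_l}$, which is $1-O(b)$ on light masks. Differentiating in $\delta_l'$ and using $f'(c)=1-O(\sqrt{1-c})$ gives

$$\mathbb E[y(\delta)G_l']=\sqrt h\,\delta_l\big(1+O(\sqrt b)\big).$$

Also, $f(c)\ge c$ gives $\operatorname{Var}(y(\delta)-y(\mathbf 0))\le e^{h|\delta|}-1$. Expanding the square, we find

$$y(\delta)-y(\mathbf 0)=\sqrt h\sum_l\delta_lG_l'+X_2(\delta),\qquad\operatorname{Var}X_2=O(b^{3/2})\ \text{on light masks}.$$

By (A10), $X_2$ contributes $o(s(b))$, and $m_L(b)\le(1+o(1))s(b)$. Keeping the $\lfloor bL\rfloor$ layers with the largest $G_l'$ attains $(1+o(1))s(b)$. The oracle does at least as well, which completes the proof. ∎
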